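\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hC}{\widehat{C}}
\newcommand{\bF}{\bar{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inr}{inr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Conformal prediction for multi-dimensional time series beyond ellipsoids: the exact price of an unknown convex shape}
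\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction (CP) regions for a multivariate response usually have a prescribed shape, such as a box or an ellipsoid. We determine how close a distribution-free method can come to the smallest \textit{convex} region, whatever its shape. With $T$ observations in dimension $p$ and a fixed slack in coverage, the minimax ratio of volumes, raised to the power $1/p$, is
\[
(1+o(1))\bigl(1-(p/T)^{2/p}\bigr)^{-1/2}\qquad\text{as } p\to\infty,\ T/p\to\infty .
\]
This follows from finite-sample bounds that match up to constant factors in the volume and the sample size. The optimum is attained by a non-conformity score that measures the volume a point adds to a convex hull, and it is not attained by ellipsoids. The same law, with the same leading constant, holds for strongly mixing time series. There the mixing time enters the required sample size additively, and the conditioning of the competing set enters through a double logarithm. For independent data, we also attain the law in polynomial time when the competitor pays a logarithmic penalty for the points it omits.
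\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a point forecast into a region with prescribed coverage \citep{vovk}. For a response in $\R^p$, the size of this region depends heavily on its shape. Copula methods produce boxes \citep{mess21}. Ellipsoids account for correlation between coordinates \citep{mess22}, and \citet{xu} showed on multivariate time series that they can be smaller than boxes by orders of magnitude.

\citet{xu} then ask whether the shape itself can be learned. They try the convex hull of the residuals that their ellipsoid covers. In the plane this gives a smaller region at the nominal level. In dimension four it still undercovers with $800{,}000$ training points, and they leave the statistical and computational difficulties open. Their experiment does not tell whether the fault lies with that construction or with the goal. Convex sets have infinite VC dimension, so the usual theory of minimum volume sets does not decide the matter either.

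We answer the question by computing the best possible ratio $\Gamma^*(p,T)$ between the \textit{volume radius} (the $p$-th root of the volume) of a valid region and that of the best convex set. Table \ref{tab} gives the answer in three regimes. Our contributions are
\begin{itemize}[itemsep=0em,topsep=0.5em]
\item We bound $\Gamma^*(p,T)$ from above and below in every dimension, and obtain its asymptotic value with the exact constant (Theorem \ref{t:main} and Corollary \ref{c:law}). The lower bound allows regions of any shape. The upper bound uses a split CP method with convex regions.
\item We prove that the law persists for stationary, strongly mixing residuals (Theorem \ref{t:mix}), with no assumption on moments or densities. This rests on a guarantee for arbitrary sequences (Theorem \ref{t:path}).
\item We give a polynomial-time method with the same ratio against a penalized benchmark (Theorem \ref{t:poly}). It never enumerates the facets of a hull.
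\item We show that the corresponding ratio for ellipsoids is of order $\sqrt p$, however large $T$ is (Proposition \ref{p:ell}). For subexponential $T$, learning the shape therefore improves the worst-case radius ratio by a factor of order $\sqrt{\log(T/p)}$, and by no more.
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case ratio of volume radii against the best convex set, as $p\to\infty$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Sample size & Ellipsoids & All methods, $\Gamma^*(p,T)$\\
\midrule
$p\ll T= e^{o(p)}$ & $\gtrsim\sqrt p$ & $(1+o(1))\sqrt{p/(2\log(T/p))}$\\
$T=e^{bp}$, $b>0$ & $\gtrsim\sqrt p$ & $(1+o(1))(1-e^{-2b})^{-1/2}$\\
$T=p^{bp}$, $b>1/2$ & $\gtrsim\sqrt p$ & $1+O(1/p)$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $p\ge2$, $B$ is the Euclidean unit ball, $|A|$ is volume and $\#A$ is cardinality. A convex body is a compact convex set of positive volume. We write $[H,y]=\conv(H\cup\{y\})$, $z_+=\max\{z,0\}$ and $\log_+z=(\log z)_+$.

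\subsection{Literature review}

\noindent\textit{Minimum volume regions.} Convex contours and minimum volume sets go back to \citet{hartigan} and \citet{polonik}. Volume guarantees are available for classes of bounded complexity \citep{scott} and for smooth densities \citep{lei,ohn}, and \citet{braun} optimize over parametric families of norms. The closest work is by \citet{gaoa,gaob}, whose competitive ratio we adopt. They give polynomial-time algorithms that compete with balls and with well-conditioned ellipsoids. Theorem 5.2 of the second paper competes with well-conditioned convex sets by way of John's theorem, and the authors point out that finite VC dimension is thus unnecessary. Their output is an ellipsoid, so it is subject to the $\sqrt p$ barrier. We know of no earlier determination of the optimal ratio against convex sets.

\vspace{0.05in}
\noindent\textit{CP for dependent data.} Coverage under temporal dependence is studied by \citet{oliveira}, \citet{barber} and \citet{zhai}, and for multivariate scores by \citet{xu} and \citet{meyerxu}. \citet{srinivas} obtains length guarantees for online intervals, given a lower bound on the scale. Our condition number plays a similar part. These papers do not compare volume with that of the best convex set.

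\vspace{0.05in}
\noindent\textit{Convex geometry.} Our regions are built from the illumination bodies of \citet{werner}. \citet{nagy} introduced them to statistics, and used the same volume ratio as a measure of outlyingness. We need a sharp bound on their volume (Lemma \ref{l:iso}). We have not seen this bound stated, but its proof is the classical symmetrization argument of \citet{rogers}. The order $\sqrt{\log(N/p)/p}$ for the largest volume radius of an $N$-vertex polytope in a ball, relative to the ball, is due to \citet{barany}, \citet{carl} and \citet{gluskin}. It underlies our lower bound, which needs a sharper estimate for random vertices. \citet{eldan} proves a related impossibility result for estimating volume from samples. The convexity behind our polynomial-time method is a form of the dual log-Brunn--Minkowski inequality of \citet{saroglou}, and the penalty is modeled on \citet{rockafellar}.

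\vspace{0.05in}
\noindent\textit{Learning theory.} We use sample compression and multiplicative weights \citep{lw86,lw94}, experts indexed by their update times \citep{bendavid}, and online-to-batch conversion \citep{cesa}. Our addition is a sharp bound on the size of the compression set, and on the number of updates, when the volume may be inflated.

\section{Problem setup}

We observe pairs $(X_t,Y_t)$ with $Y_t\in\R^p$. A point predictor $\hat f$ has been fixed beforehand, and $\eps_t=Y_t-\hat f(X_t)$ are its residuals. Nothing is assumed about its accuracy. A \textit{procedure} maps $\eps_1,\dots,\eps_T$, and possibly an independent random seed, to a set $\hC\subset\R^p$ with jointly measurable indicator. The region for $Y_{T+1}$ is $\hat f(X_{T+1})+\hC$.

Fix a significance level $\alpha$ and a slack $\eta$ with $0<2\eta\le\alpha\le1/2$. Let $P$ be the marginal law of the residuals. We ask for coverage,
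\begin{equation}\label{e:valid}
\p(\eps_{T+1}\in\hC)\ge1-\alpha,
\end{equation}
and for efficiency with ratio $\Gamma$: for every compact convex $K$ with $P(K)\ge1-\alpha+\eta$,
\begin{equation}\label{e:eff}
\p\bigl(|\hC|\le\Gamma^p|K|\bigr)\ge1-\eta .
\end{equation}

\begin{definition}
$\Gamma^*(p,T)$ is the infimum of those $\Gamma$ for which a single procedure satisfies \eqref{e:valid} and \eqref{e:eff} for i.i.d.\ residuals from every law $P$ on $\R^p$.
\end{definition}

The letters $c$ and $C$ denote positive constants that depend only on $\eta$. Asymptotic statements keep $\alpha$ and $\eta$ fixed.

\section{Method}

We first define the score, and then use it for independent residuals, for dependent residuals, and under a limit on computation.

\subsection{Illuminated convex hulls}

In high dimension a new residual rarely falls in the hull of earlier ones. However, it rarely adds much volume to that hull. For a convex body $H$ we therefore use the non-conformity score and the regions
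\[
e_H(y)=\frac{|[H,y]|}{|H|}-1,\qquad H^\delta=\{y:e_H(y)\le\delta\},\quad\delta\in[0,\infty].
\]
The set $H^\delta$ is the \textit{illumination body} of $H$. If $H$ is nonempty and $|H|=0$, we put $e_H=0$ on the affine hull of $H$ and $e_H=\infty$ elsewhere. For a convex body with support function $h_H$ and surface area measure $S_H$,
\begin{equation}\label{e:cone}
|H|=\frac1p\int h_H\,dS_H,\qquad |[H,y]|-|H|=\frac1p\int\bigl(\langle y,\theta\rangle-h_H(\theta)\bigr)_+\,dS_H(\theta);
\end{equation}
see \citet{schneider} and \citet{msw}. In particular $H^\delta$ is a convex body for finite $\delta$. If $H$ is an ellipsoid, so is $H^\delta$. The score thus extends the Mahalanobis score to general shapes.

All our bounds are expressed through one scalar distribution. Let $\xi$ be the first coordinate of a uniform point of $B$. Its density is $g(s)=g(0)(1-s^2)_+^{(p-1)/2}$. Put
\[
\bF(s)=\p(\xi>s),\qquad G(s)=\E(\xi-s)_+,\qquad\psi(s)=G(s)/s .
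\]
The function $\psi$ decreases strictly and continuously from $\infty$ to $0$ on $(0,1]$. For $x>2$, define $q(x)\in(0,1)$ by
\[
\bF(q(x))=1/x .
\]
So a hyperplane at distance $q(x)$ from the center cuts off a fraction $1/x$ of $B$. Given a volume budget $V>0$ and a convex body $H$ with $|H|<V$, let
\[
I_V(H)=H^{\psi(s)},\qquad s=(|H|/V)^{1/p}.
\]
We set $I_V(H)=\emptyset$ if $H=\emptyset$ or $|H|\ge V$. Lemma \ref{l:iso} will show that $|I_V(H)|\le V$.

\subsection{Independent residuals}

Let $\gamma\in(0,1)$ solve $\gamma\log(e/\gamma)=\eta^2/32$, and write $H_J=\conv\{\eps_t:t\in J\}$. Algorithm \ref{a:iid} selects a hull on half of the data and calibrates its score on the other half. It is affine equivariant.

\begin{algorithm}[h]
\caption{Split CP with an illuminated hull}\label{a:iid}
\begin{algorithmic}[1]
\STATE Put $n=\lfloor T/2\rfloor$, $n'=T-n$ and $k=\lfloor\gamma n\rfloor$.
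\STATE Over nonempty $J\subset\{1,\dots,n\}$ with $\#J\le k$ and $\delta\in[0,\infty]$, minimize $|H_J^\delta|$ subject to $\#\{t\le n:\eps_t\in H_J^\delta\}\ge(1-\alpha+3\eta/4)n$. Let $H=H_J$ for the lexicographically first optimal $J$.
\STATE Let $\hat\delta$ be the $\lceil(1-\alpha)(n'+1)\rceil$-th smallest of $e_H(\eps_{n+1}),\dots,e_H(\eps_T),\infty$.
\STATE Return $\hC=H^{\hat\delta}$.
\end{algorithmic}
\end{algorithm}

\subsection{Dependent residuals}\label{s:dep}

Strong mixing controls the frequency of a fixed event, but it does not directly control a search over exponentially many hulls. We therefore learn the shape by a sequential rule that works on every sequence, and use mixing only to calibrate one scalar. The rule is Algorithm \ref{a:seq}. When a point is missed, each hull that fails to cover it branches into one copy that ignores the point and one that absorbs it.

\begin{algorithm}[h]
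\caption{Sequential region $A_V(y_1,\dots,y_l)$}\label{a:seq}
\begin{algorithmic}[1]
\REQUIRE Budget $V>0$, parameters $\tau\in(0,1)$ and $x>2$, points $y_1,\dots,y_l$ with $l\ge0$.
\STATE Put $\rho=2^{-e^x}(|B|^{-1}V)^{1/p}$. Start a list $\mathcal L$ of weighted sets $(H,w)$ with the single entry $(\emptyset,1)$.
\STATE For any list, write $A(\mathcal L)=\{y:\sum_{\mathcal L}w\mathbf 1\{y\in I_V(H)\}>\tau\sum_{\mathcal L}w\}$.
\FOR{$t=1,\dots,l$}
\IF{$y_t\notin A(\mathcal L)$}
\STATE Double the weight of each current entry with $y_t\in I_V(H)$.
\STATE Keep each other current entry $(H,w)$, and add its child $([H,y_t],\tau w)$. If $H=\emptyset$, the child is $(y_t+\rho B,\tau w)$ instead.
\ENDIF
\ENDFOR
\STATE Return $A(\mathcal L)$.
\end{algorithmic}
\end{algorithm}

To obtain a CP method, we take
\begin{equation}\label{e:par}
\tau=\frac{\eta}{32},\qquad n=\Bigl\lfloor\frac{\eta^3T}{128}\Bigr\rfloor,\qquad x=\frac{\tau n}{6p\log_2(2/\tau)} .
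\end{equation}
For $t>n$ and $j\in\mathbb Z$, let $R_{t,j}$ consist of the points that lie in at least half of the $n$ sets $A_{2^j}(\eps_{t-l},\dots,\eps_{t-1})$, $0\le l<n$. The score of $y$ at time $t$ is the smallest logarithmic budget that covers it:
\[
e_t(y)=\inf\{j\in\mathbb Z:y\in R_{t,j}\}\in\mathbb Z\cup\{\pm\infty\}.
\]
Let $\widehat Q$ be the $\lceil(1-\alpha+\eta/2)(T-n)\rceil$-th smallest of the scores $e_t(\eps_t)$, $n<t\le T$. We return
\begin{equation}\label{e:tsregion}
\hC=\{y:e_{T+1}(y)\le\widehat Q\}.
\end{equation}

\subsection{A polynomial-time variant}\label{s:poly}

Both methods above search over the choice of outliers. To avoid the search, we allow each residual to be shrunk towards the origin at a price. For $u\in\R^T$ put
\[
\Phi(u)=\log\bigl|\conv\{0,e^{-u_1}\eps_1,\dots,e^{-u_T}\eps_T\}\bigr|+\frac{p}{(\alpha-\eta)T}\sum_{t=1}^Tu_t .
\]
This function turns out to be convex. Given $L\ge1$, the method is as follows.
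\begin{enumerate}[itemsep=0em]
\item Approximately minimize $\Phi$ over $[0,L]^T$, as described in Appendix \ref{s:ppoly}, and call the result $\hat u$. If the residuals do not span $\R^p$, take $\hat u=0$.
\item Discard the $\lfloor(\alpha-\eta)T\rfloor$ indices with the largest $\hat u_t$.
\item Draw $k=\lfloor\gamma T\rfloor$ of the remaining indices uniformly with replacement, forming a set $J$.
\item Return $\hC=H_J^\delta$ with $\delta=16p/(\eta k)$.
\end{enumerate}

\section{Theoretical Analysis}

We begin with the geometric lemmas, and then treat independent data, time series and computation. Proofs are in Appendix \ref{s:proof}. The upper and lower bounds meet because $\psi$ governs both. Take the budget $V=|B|$. A hull of volume $s^p|B|$ grows by a factor of \textit{at least} $1+\psi(s)$ when it absorbs a point that $I_V$ misses. A hull containing $sB$ grows on average by a factor of \textit{at most} $1+\psi(s)$ when it absorbs a uniform point of $B$.

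\begin{lemma}[Volume of an illumination body]\label{l:iso}
For every convex body $H$ and $s\in(0,1)$, we have $|H^{\psi(s)}|\le s^{-p}|H|$.
\end{lemma}

\begin{lemma}[Number of updates]\label{l:chain}
Let $x>2$ and $V>0$, and let $H_0$ be a convex body. Suppose that $H_i=[H_{i-1},y_i]$ with $y_i\notin I_V(H_{i-1})$ for $1\le i\le m$, and that $|H_m|\le q(x)^pV$. Put $s_0=(|H_0|/V)^{1/p}$.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item If $\psi(s_0)\le1$, then $m\le4p(x-2)$.
\item If $s_0\ge2^{-e^x}$, then $m\le6px-1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Compression]\label{l:comp}
For every nonempty finite $A\subset\R^p$ and $x>2$, there are a nonempty $F\subset A$ and $\delta\in[0,\infty)$ such that
\[
\#F\le4px,\qquad A\subset(\conv F)^\delta,\qquad|(\conv F)^\delta|\le q(x)^{-p}|\conv A| .
\]
\end{lemma}

\begin{lemma}[Random hulls]\label{l:rand}
Let $N\ge p$, let $U_1,\dots,U_N$ be independent and uniform in $B$, and put $s=q(8N/p)$. Then $K=\conv\bigl(\frac s2B\cup\{U_1,\dots,U_N\}\bigr)$ satisfies $\E|K|\le s^p|B|$.
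\end{lemma}

The last two lemmas give the two halves of our main theorem.

\begin{theorem}[Minimax volume against convex sets]\label{t:main}
There are $c,C>0$, depending only on $\eta$, such that for all $p\ge2$ and $T\ge Cp$,
\[
\frac1{144}\,q\Bigl(\frac{96T}{p}\Bigr)^{-p}\ \le\ \Gamma^*(p,T)^p\ \le\ q\Bigl(\frac{cT}{p}\Bigr)^{-p}.
\]
Algorithm \ref{a:iid} attains the upper bound, and it satisfies \eqref{e:valid} for all exchangeable residuals. The lower bound holds for every $T\ge p$.
\end{theorem}

\begin{corollary}[Exact asymptotics]\label{c:law}
If $p\to\infty$ and $T/p\to\infty$, then
\[
\Gamma^*(p,T)=(1+o(1))\bigl(1-(p/T)^{2/p}\bigr)^{-1/2}.
\]
For fixed $\Lambda>1$, the least $T$ with $\Gamma^*(p,T)^p\le\Lambda$ is $p^{(1/2+o(1))p}$.
\end{corollary}

\begin{remark}
Coming within a factor two of the best convex set takes $(4/3)^{p/2+o(p)}$ observations in radius, and $p^{(1/2+o(1))p}$ in volume. The demand for data noticed by \citet{xu} is thus unavoidable in the worst case, if one insists on the volume of the hull. Their loss of coverage is avoidable. By Lemma \ref{l:rand}, the plain hull of uniform points in a ball needs $p^{(1/2-o(1))p}$ points to reach any fixed coverage. The illuminated hull is valid, with an asymptotically optimal ratio, as soon as $T\gg p$.
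\end{remark}

\begin{proposition}[Ellipsoids]\label{p:ell}
There is an absolute constant $c_0>0$ such that, for every $T$, any ellipsoid-valued procedure satisfying \eqref{e:valid} and \eqref{e:eff} for all i.i.d.\ laws has $\Gamma\ge c_0\sqrt p$. Conversely, for every $P$ and compact convex $K$ with $P(K)\ge1-\alpha+\eta$, some possibly flat ellipsoid $\mathcal E$ has $P(\mathcal E)\ge1-\alpha$ and $|\mathcal E|^{1/p}\le\sqrt{2\pi ep/\eta}\,|K|^{1/p}$.
\end{proposition}

We now remove independence. The next theorem is deterministic.

\begin{theorem}[Guarantee for arbitrary sequences]\label{t:path}
For any $y_1,\dots,y_n\in\R^p$, the sets $A_t=A_V(y_1,\dots,y_{t-1})$ have volume at most $V/\tau$. For every compact convex $K$ with $|K+\rho B|\le q(x)^pV$,
\[
\#\{t\le n:y_t\in K\setminus A_t\}\le3\tau n+6px\log_2(2/\tau).
\]
\end{theorem}

\begin{remark}[Conditional coverage]
The theorem bounds the number of points that $K$ covers and we miss. Hence conditional validity passes from $K$ to $A_t$. Run the rule on the residuals, and let $\mathcal G_t$ be generated by $X_t$ and the past. Suppose that some $K$ as in the theorem has $\p(\eps_t\in K\mid\mathcal G_t)\ge1-\alpha$ for all $t$. Then $1-\alpha-\p(\eps_t\in A_t\mid\mathcal G_t)\le\p(\eps_t\in K\setminus A_t\mid\mathcal G_t)$, so
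\[
\frac1n\sum_{t=1}^n\E\bigl(1-\alpha-\p(\eps_t\in A_t\mid\mathcal G_t)\bigr)_+\le3\tau+\frac{6px\log_2(2/\tau)}n .
\]
This needs a sufficient budget $V$, but neither stationarity nor mixing.
\end{remark}

To learn the budget from data we use the type of dependence considered by \citet{xu}.

\begin{assumption}[Stationarity and strong mixing]\label{as:mix}
The sequence $(\eps_t)$ is strictly stationary, and $\sum_{k=1}^T\alpha_k\le M$. Here $\alpha_k$ is the supremum of $|\p(E_1\cap E_2)-\p(E_1)\p(E_2)|$ over all $t$, $E_1\in\sigma(\eps_i:i\le t)$ and $E_2\in\sigma(\eps_i:i\ge t+k)$.
\end{assumption}

\begin{definition}
The \textit{condition number} of a convex body is $\beta(K)=(|K|/|B|)^{1/p}/\inr(K)$, where $\inr(K)$ is the radius of the largest ball in $K$.
\end{definition}

\begin{theorem}[Guarantee under strong mixing]\label{t:mix}
There are $c,C>0$, depending only on $\eta$, with the following property. Under Assumption \ref{as:mix}, let $\beta\ge1$ and
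\[
T\ge C\bigl(M+p\log\log(16p\beta)\bigr).
\]
Then the region \eqref{e:tsregion} satisfies \eqref{e:valid}. For every convex body $K$ with $\beta(K)\le\beta$ and $P(K)\ge1-\alpha+\eta$, with probability at least $1-\eta$,
\[
|\hC|\le\frac{700}{\eta}\,q\Bigl(\frac{cT}p\Bigr)^{-p}|K| .
\]
\end{theorem}

\begin{remark}\label{r:sharp}
The lower bound in Theorem \ref{t:main} uses \eqref{e:eff} only for bodies with $P(K)=1$, $0\in K$ and $\beta(K)\le7$. So for $\beta\ge7$, Theorem \ref{t:mix} is optimal up to constant factors in volume and sample size, and its radius ratio is $(1+o(1))\Gamma^*(p,T)$. The volume bound involves $T/p$ rather than $T/(Mp)$. The method is not told $M$ or $\beta$, and $\beta$ may be doubly exponential in $T/p$.
\end{remark}

Finally, we analyze the method of Section \ref{s:poly}. For a compact convex $K$ containing the origin, let $\|y\|_K=\inf\{\lambda>0:y\in\lambda K\}$ and
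\[
\Delta(K)=\frac1{(\alpha-\eta)T}\sum_{t=1}^T\log_+\|\eps_t\|_K .
\]

\begin{theorem}[Guarantee in polynomial time]\label{t:poly}
Let $T\ge Cp$. On rational data, the method of Section \ref{s:poly} runs in time polynomial in the input length, $L$ and $1/\eta$. For i.i.d.\ residuals it satisfies \eqref{e:valid}. Given any data, with probability at least $1-\eta$,
\[
|\hC|^{1/p}\le\frac{e^{1/p}}{\psi^{-1}(\delta)}\,e^{\Delta(K)}\,|K|^{1/p}
\]
for all compact convex $K\ni0$ with $\max_t\|\eps_t\|_K\le e^L$. As $p\to\infty$ and $T/p\to\infty$, the first factor is at most $(1+o(1))\Gamma^*(p,T)$.
\end{theorem}

\begin{remark}
If $K$ omits at most $\nu(\alpha-\eta)T$ residuals and $rK$ contains all of them, with $r\ge1$, then $e^{\Delta(K)}\le r^\nu$. A trade-off of this form appears in \citet{gaob}. Here it multiplies the optimal ratio in place of the loss from John's theorem. That ratio cannot be asymptotically lowered, since the bodies in Remark \ref{r:sharp} have $\Delta(K)=0$. For a candidate $y$, two randomized volume computations give $1+e_{H_J}(y)$ to any inverse-polynomial relative accuracy.
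\end{remark}

\section{Discussions}

We have determined the cost of learning a convex prediction region without distributional assumptions. It is governed by the cap of a ball with relative volume about $p/T$, and strong mixing does not change it to first order. With polynomially many observations, the best worst-case radius ratio is smaller than that of ellipsoids by a factor of order at most $\sqrt{\log p}$. This gives a precise justification for ellipsoidal sets, and illumination recovers all that they give away.

The results concern the worst case, and particular laws may allow much smaller regions. We have not optimized the dependence on $\eta$, and we report no experiments. Algorithms \ref{a:iid} and \ref{a:seq} take exponential time, and the polynomial-time method is proved valid only for independent data. An efficient counterpart of Theorem \ref{t:mix} remains open.

\appendix
\setcounter{equation}{0}
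\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof}\label{s:proof}

\subsection{Caps of the ball}

Write $a=G(0)=\E\xi_+$ and $\omega(x)=(1-x^{-2/p})^{1/2}$.

\begin{lemma}\label{l:cap}
The following hold.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item On $[0,1)$, the function $1/\bF$ is convex and $G\ge\bF^2/(2g)$.
\item If $0\le s_1<s_2<1$ and $\bF(s_2)\le\bF(s_1)/2$, then $\bF(2s_2-s_1)\le\bF(s_2)/2$ and $G(s_2)\le2(s_2-s_1)\bF(s_2)$.
\item $g(0)\le\sqrt p$, \ $1/(8\sqrt p)\le a\le1/2$, \ and $q(4)\ge1/(4\sqrt p)$.
\item $a(1-s^2)^{(p+1)/2}\le\bF(s)\le(1-s^2)^{p/2}$ for $s\in[0,1]$.
\item If $p,x\to\infty$ and $\log x'/\log x\to1$, then $q(x')=(1+o(1))\omega(x)$ and $\psi^{-1}(1/x')\ge(1-o(1))\omega(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density $g$ is log-concave, hence so is $\bF$, and $1/\bF$ is convex. Since $g$ is nonincreasing on $[0,\infty)$, we have $\bF(s+v)\ge(\bF(s)-g(s)v)_+$ for $v\ge0$. Integrate over $v$.

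(ii) Log-concavity gives $\bF(s_2+v)\le\bF(s_2)2^{-v/(s_2-s_1)}$ for $v\ge0$. Take $v=s_2-s_1$ for the first claim, and integrate for the second.

(iii) Direct integration gives
\begin{equation}\label{e:mean}
s\bF(s)+G(s)=\E\,\xi\mathbf 1\{\xi>s\}=a(1-s^2)^{(p+1)/2},\qquad a=\frac{g(0)}{p+1}.
\end{equation}
As $\E\xi^2=1/(p+2)$, we get $a\le\frac12(p+2)^{-1/2}$ and $g(0)\le\sqrt p$. By (i), $a\ge1/(8g(0))$. Also $1/4=\bF(0)-\bF(q(4))\le g(0)q(4)$.

(iv) The lower bound follows from \eqref{e:mean} and $\xi\le1$. The cap $\{y\in B:y_1>s\}$ lies in the ball of radius $\sqrt{1-s^2}$ about $(s,0,\dots,0)$, which gives the upper bound.

(v) The inequality $1-e^{-\lambda v}\ge\lambda(1-e^{-v})$, for $\lambda\in[0,1]$ and $v\ge0$, shows that $\omega(x')/\omega(x)\to1$ whenever $\log x'/\log x\to1$. So we may take $x'=x\ge4$. By (iv),
\begin{equation}\label{e:qup}
q(x)\le\omega(x)\le\sqrt{2\log(x)/p}.
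\end{equation}
Apply (ii) with $s_1=0$ and $s_2=q(x)$. Then \eqref{e:mean}, (iii) and \eqref{e:qup} give
\[
(1-q(x)^2)^{(p+1)/2}\le\frac{3q(x)}{ax}\le\frac{34\sqrt{\log x}}x .
\]
For large $x$ this says $q(x)\ge\omega(x'')$, where $x''=(x/(34\sqrt{\log x}))^{p/(p+1)}$. Since $\log x''/\log x\to1$, the first claim follows. For the second, put $s=\psi^{-1}(1/x)$ and $v=1/\log x$. Then $1/x=\E(\xi/s-1)_+\ge v\bF((1+v)s)$, so $(1+v)s\ge q(x/\log x)$. Now use the first claim.
\end{proof}

\subsection{The geometric lemmas}

\begin{proof}[Proof of Lemma \ref{l:iso}]
Put $\delta=\psi(s)$. We first show that a Steiner symmetrization $\mathsf S$ satisfies
\begin{equation}\label{e:steiner}
\mathsf S(H^\delta)\subset(\mathsf SH)^\delta .
\end{equation}
Use coordinates $(z,v)\in\R^{p-1}\times\R$ in which
\[
\mathsf SD=\bigl\{\bigl(z,\tfrac{v_1-v_2}2\bigr):(z,v_1),(z,v_2)\in D\bigr\}
\]
for every convex body $D$. Let $(z_0,v_1),(z_0,v_2)\in H^\delta$, and put $D_i=[H,(z_0,v_i)]$. The bodies $D_1$ and $D_2$ have the same projection on $\R^{p-1}$. The set
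\[
D'=\bigl\{\bigl(z,\tfrac{w_1-w_2}2\bigr):(z,w_1)\in D_1,\ (z,w_2)\in D_2\bigr\}
\]
is convex. The length of its chord over $z$ is the average of those of $D_1$ and $D_2$. Hence $|D'|=(|D_1|+|D_2|)/2\le(1+\delta)|\mathsf SH|$. Moreover $D'$ contains $\mathsf SH$ and $(z_0,(v_1-v_2)/2)$. So this point lies in $(\mathsf SH)^\delta$, which proves \eqref{e:steiner}.

By scaling, assume $|H|=|B|$. There are iterated Steiner symmetrals $H_k$ of $H$ that converge in the Hausdorff metric to a unit ball \citep[Section 10.3]{schneider}, which we may take to be $B$. By \eqref{e:steiner}, $|H^\delta|\le|H_k^\delta|$.

Let $\theta$ be uniform on the unit sphere. Then $\xi$ has the law of $R\theta_1$ for a random $R\in[0,1]$. So \eqref{e:cone} gives, for $y\ne0$,
\[
e_B(y)=\E(\|y\|\theta_1-1)_+\ge\E(\|y\|\xi-1)_+=\psi(1/\|y\|).
\]
Fix $\lambda\in(0,1)$. For large $k$ we have $\lambda B\subset H_k$, and then each nonzero $y\in H_k^\delta$ satisfies
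\[
\lambda^p\bigl(1+\psi(\lambda/\|y\|)\bigr)|B|\le|[\lambda B,y]|\le(1+\delta)|B| .
\]
Thus $H_k^\delta$ lies in the ball of radius $\lambda/\psi^{-1}(\lambda^{-p}(1+\delta)-1)$. This radius tends to $1/s$ as $\lambda\uparrow1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:chain}]
Put $s_i=(|H_i|/V)^{1/p}\le q(x)$. By the definition of $I_V$,
\begin{equation}\label{e:grow}
s_i\ge s_{i-1}\bigl(1+\psi(s_{i-1})\bigr)^{1/p}.
\end{equation}

(a) Here $\psi(s_i)\le1$ for all $i$. Since $(1+v)^{1/p}\ge1+v/(2p)$ on $[0,1]$, we get $s_i-s_{i-1}\ge G(s_{i-1})/(2p)$. By Lemma \ref{l:cap}(i),
\[
\frac1{\bF(s_i)}-\frac1{\bF(s_{i-1})}\ge\frac{g(s_{i-1})}{\bF(s_{i-1})^2}\cdot\frac{G(s_{i-1})}{2p}\ge\frac1{4p}.
\]
As $2\le1/\bF(s_i)\le x$, it follows that $m\le4p(x-2)$.

(b) The steps $i$ with $\psi(s_{i-1})>1$ form an initial segment $1,\dots,m_1$. By (a), at most $4p(x-2)$ steps follow them. For every $s>0$ we have $\psi(s)\le a/s\le1+\psi(s)$. Put $z_i=\log_2(2a/s_i)$. For $i\le m_1$ we therefore have $z_{i-1}>1$ and
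\[
\log_2\bigl(1+\psi(s_{i-1})\bigr)\ge\max\{1,z_{i-1}-1\}\ge z_{i-1}/2 .
\]
By \eqref{e:grow}, $z_i\le(1-\frac1{2p})z_{i-1}$. Also $z_0\le e^x$, since $2a\le1$. If $m_1\ge1$, then $1<z_{m_1-1}\le e^{x-(m_1-1)/(2p)}$. Hence $m\le1+2px+4p(x-2)\le6px-1$.
\end{proof}

The next lemma supplies a starting hull that needs no information about scale.

\begin{lemma}[Leaving one point out]\label{l:loo}
Let $y_1,\dots,y_N\in\R^p$ with $N\ge2$, and let $H_{-i}=\conv\{y_j:j\ne i\}$. For $\delta\in(0,\infty)$, fewer than $(p+1)(1+1/\delta)$ indices satisfy $y_i\notin H_{-i}^\delta$.
\end{lemma}

\begin{proof}
Let $H$ be the hull of all the points. If $|H|=0$, at most $p$ of them suffice to span its affine hull, and every other index has $y_i\in H_{-i}^\delta$. Suppose $|H|>0$. By Carath\'eodory's theorem, each point of $H$ belongs to $H_{-i}$ for all but at most $p+1$ indices. Thus $\sum_i(|H|-|H_{-i}|)\le(p+1)|H|$. If $y_i\notin H_{-i}^\delta$, then $|H|>(1+\delta)|H_{-i}|$, so the $i$-th term exceeds $\delta|H|/(1+\delta)$.
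\end{proof}

\begin{proof}[Proof of Lemma \ref{l:comp}]
If $|\conv A|=0$, let $F\subset A$ be an affine basis of the affine hull of $A$, and take $\delta=0$. Otherwise, let $H_0$ have the largest volume among hulls of at most $2p+1$ points of $A$. Then $|H_0|>0$.

We claim that $A\subset H_0^1$. Given $y\in A$, write $[H_0,y]$ as the hull of $2p+2$ points of $A$, with repetition if needed. By Lemma \ref{l:loo} with $\delta=1$, some index has $y_i\in H_{-i}^1$. This $H_{-i}$ has positive volume, because $[H_0,y]$ does. So $|[H_0,y]|\le2|H_{-i}|\le2|H_0|$, as claimed.

Put $V=q(x)^{-p}|\conv A|$ and $s_0=(|H_0|/V)^{1/p}$. If $\psi(s_0)\ge1$, then $A\subset I_V(H_0)$. If not, start from $H_0$ and repeatedly add to the current hull $H$ a point of $A\setminus I_V(H)$. By Lemma \ref{l:chain}(a), this stops within $4p(x-2)$ steps. In both cases we obtain a hull $H$ of at most $2p+1+4p(x-2)\le4px$ points with $A\subset I_V(H)$. By Lemma \ref{l:iso}, $|I_V(H)|\le V$.
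\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rand}]
Put $s_1=q(4N/p)$. Then $\bF(s_1)=2\bF(s)\le1/4$. Lemma \ref{l:cap}(ii) for the pair $(0,s_1)$ gives $\bF(2s_1)\le\bF(s)$, so $s\le2s_1$. For the pair $(s_1,s)$ it gives
\[
G(s_1)\le(s-s_1)\bF(s_1)+G(s)\le4(s-s_1)\bF(s)=\frac{p(s-s_1)}{2N}.
\]
Thus $N\psi(s_1)\le pv/2$, where $v=s/s_1-1\in[0,1]$.

Let $H\supset s_1B$ be a convex body and let $U$ be uniform in $B$. By \eqref{e:cone} and $h_H\ge s_1$,
\[
\E|[H,U]|-|H|=\frac1p\int h_H\,\psi(h_H)\,dS_H\le\psi(s_1)|H| .
\]
Start from $s_1B\supset\frac s2B$ and add the points one at a time. This yields
\[
\E|K|\le s_1^p(1+\psi(s_1))^N|B|\le(s_1e^{v/2})^p|B|\le s^p|B|,
\]
where the last step uses $e^{v/2}\le1+v$ on $[0,1]$.
\end{proof}

\subsection{Independent residuals}

Let $P_n$ be the empirical law of $\eps_1,\dots,\eps_n$. The following is the standard compression bound.

\begin{lemma}\label{l:unif}
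Let the residuals be i.i.d., and let $1\le k\le\gamma n$. With probability at least $1-2e^{-n\eta^2/32}$, we have $P(H_J^\delta)\ge P_n(H_J^\delta)-\eta/2$ for all nonempty $J\subset\{1,\dots,n\}$ with $\#J\le k$ and all $\delta\in[0,\infty]$.
\end{lemma}

\begin{proof}
Fix $J$ and condition on $(\eps_t)_{t\in J}$. The scores $e_{H_J}(\eps_t)$ with $t\notin J$ are i.i.d., and there are at least $n/2$ of them. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, their empirical distribution function is uniformly within $\eta/4$ of the true one, except with probability $2e^{-n\eta^2/16}$. Including the indices in $J$ raises an empirical frequency by at most $k/n\le\gamma\le\eta/4$. The number of sets $J$ is at most $(en/k)^k\le e^{n\eta^2/32}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\textit{Upper bound.} For exchangeable residuals, the scores $e_H(\eps_t)$ with $n<t\le T+1$ are exchangeable. The usual rank argument gives \eqref{e:valid}.

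Now let the residuals be i.i.d., and fix $K$ with $P(K)\ge1-\alpha+\eta$. Put $x=k/(4p)$. For suitable $c$ and $C$ we have $x\ge cT/p>2$ and $n'\ge8/\eta$. By Hoeffding's inequality, $P_n(K)\ge1-\alpha+3\eta/4$ except with probability $e^{-n\eta^2/8}$. On this event, apply Lemma \ref{l:comp} to those of $\eps_1,\dots,\eps_n$ that lie in $K$. It gives a feasible pair in step 2 of the algorithm. So the minimizing set $H^\delta$ has volume at most $q(x)^{-p}|K|$.

On the event of Lemma \ref{l:unif}, $P(H^\delta)\ge1-\alpha+\eta/4$. Condition on the first half of the data. Except with probability $e^{-n'\eta^2/32}$, the number of calibration points in $H^\delta$ is at least $(1-\alpha+\eta/8)n'\ge(1-\alpha)(n'+1)$. Then $\hat\delta\le\delta$, so $|\hC|\le q(cT/p)^{-p}|K|$. The total probability of failure is at most $4e^{-n\eta^2/32}$, which is at most $\eta$ for large $C$.

\textit{Lower bound.} Let $T\ge p$, and let a procedure satisfy \eqref{e:valid} and \eqref{e:eff} for all laws. Take $N=12T$, and let $U_1,\dots,U_N$, $s=q(96T/p)$ and $K$ be as in Lemma \ref{l:rand}. Let $P$ be uniform on these $N$ points, so that $P(K)=1$. We may write $\eps_t=U_{i_t}$ with independent uniform indices $i_t$. All probabilities below include the randomness of the $U_i$.

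By Markov's inequality, $|K|\le12s^p|B|$ except with probability $1/12$. On this event $\beta(K)\le2\cdot12^{1/p}\le7$. Applying \eqref{e:eff} conditionally on such $U_1,\dots,U_N$ gives
\[
\p\bigl(|\hC|>12\Gamma^ps^p|B|\bigr)\le\tfrac1{12}+\eta\le\tfrac13 .
\]
The index $i_{T+1}$ repeats an earlier one with probability at most $1/12$. Given any indices for which it does not, $\eps_{T+1}$ is uniform in $B$ and independent of $\hC$. Averaging \eqref{e:valid} over the $U_i$, we obtain
\[
\tfrac12\le\p(\eps_{T+1}\in\hC)\le\tfrac13+\tfrac1{12}+12\Gamma^ps^p .
\]
Hence $\Gamma^p\ge s^{-p}/144$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:law}]
The first claim follows from Theorem \ref{t:main} and Lemma \ref{l:cap}(v) with $x=T/p$. For the second, note that $\Gamma^*$ is nonincreasing in $T$. By Theorem \ref{t:main}, for large $p$ the least admissible $T$ lies between constant multiples of $p/\bF((144\Lambda)^{-1/p})$ and $p/\bF(\Lambda^{-1/p})$. At both arguments $s$, the quantity $1-s^2$ is of order $1/p$. Now apply Lemma \ref{l:cap}(iii) and (iv).
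\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ell}]
Put $w=1/(32\sqrt p)$. By Lemma \ref{l:cap}(iii), a slab of half-width $w$ contains at most $1/16$ of the volume of $B$. Take $N=C_0p$ points and $K$ as in Lemma \ref{l:rand}, where $C_0$ is a large absolute integer. Halfspaces have VC dimension $p+1$, so the expected largest deviation of their empirical frequencies is $O(\sqrt{p/N})$ \citep[Theorem 8.3.23]{vershynin}. A slab is a difference of two nested halfspaces. By Markov's inequality and \eqref{e:qup}, some realization has at most $N/8$ points in every such slab, and also
\[
|K|\le2\bigl(2\log(8C_0)/p\bigr)^{p/2}|B| .
\]
Let $P$ be uniform on these points.

Consider an ellipsoid $\mathcal E$ with $P(\mathcal E)\ge1/4$. It cannot be flat, so $\mathcal E=\{y:(y-z)^\top A(y-z)\le1\}$ for some $z$ and $A\succeq0$. For each unit eigenvector $\theta$ of $A$, at least half of the points in $\mathcal E$ have $|\langle y-z,\theta\rangle|>w$. Averaging the quadratic form over the points in $\mathcal E$ gives $\operatorname{tr}(A)w^2/2\le1$. Hence $(\det A)^{1/p}\le\operatorname{tr}(A)/p\le2048$, and $|\mathcal E|^{1/p}\ge c_0\sqrt p\,|K|^{1/p}$. By \eqref{e:valid}, $P(\hC)\ge1/4$ with probability at least $1/3$. This event meets the one in \eqref{e:eff}, so $\Gamma\ge c_0\sqrt p$.

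For the converse, let $z$ and $\Sigma$ be the mean and covariance of $P$ conditioned on $K$. If $\Sigma$ is singular, a flat ellipsoid suffices. Otherwise take $\mathcal E=\{y:(y-z)^\top\Sigma^{-1}(y-z)\le p/\eta\}$. Markov's inequality gives $P(\mathcal E)\ge(1-\eta)P(K)\ge1-\alpha$. The simplex spanned by $p+1$ independent points from the conditional law lies in $K$. Expanding the determinant shows that its expected squared volume is $(p+1)\det\Sigma/p!$. Thus $\det\Sigma\le p^p|K|^2$. Finally use $|\mathcal E|=(p/\eta)^{p/2}(\det\Sigma)^{1/2}|B|$ and $|B|\le(2\pi e/p)^{p/2}$.
\end{proof}

\subsection{Dependent residuals}

\begin{proof}[Proof of Theorem \ref{t:path}]
By Lemma \ref{l:iso}, each $I_V(H)$ has volume at most $V$. Markov's inequality for Lebesgue measure then gives $|A_t|\le V/\tau$.

Let $W$ be the total weight just before a miss. The entries that cover the missed point have weight at most $\tau W$. Doubling them adds at most $\tau W$, and so does creating the children. The total weight after $n$ rounds is therefore at most $(1+2\tau)^n$.

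We follow one entry, starting from $(\emptyset,1)$. At a miss with $y_t\in K$ and $y_t\notin I_V(H)$, we move to its new child. In every other round we stay. The first move leads to a ball $H_0$ of radius $\rho$, for which $(|H_0|/V)^{1/p}=2^{-e^x}$. The later moves form a chain as in Lemma \ref{l:chain}, inside $K+\rho B$. By part (b), the total number $D$ of moves is at most $6px$.

Let $m$ be the number of misses with $y_t\in K$. At $D$ of them the weight we follow is multiplied by $\tau$, and at the others it doubles. In the remaining rounds it does not decrease. Hence $2^{m-D}\tau^D\le(1+2\tau)^n$. Take logarithms and use $\log_2(1+2\tau)\le3\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mix}]
Recall \eqref{e:par}. For suitable $c$ and $C$,
\[
M\le\eta^3T/512,\qquad x\ge cT/p\ge4\log\log(16p\beta).
\]
In particular $x\ge4$ and $2^{e^x}\ge10p^{3/2}\beta$. Write $\hat e_t=e_t(\eps_t)$ for $t>n$.

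\textit{Step 1: frequencies of the scores.} Each $\hat e_t$ is the same function of $(\eps_{t-n+1},\dots,\eps_t)$, so the scores are stationary. Fix $E\subset\mathbb Z\cup\{\pm\infty\}$. The covariance of $\mathbf 1\{\hat e_t\in E\}$ and $\mathbf 1\{\hat e_{t+k}\in E\}$ is at most $1/4$ in absolute value, and at most $\alpha_{k-n+1}$ if $k\ge n$. So the frequency $\hat\pi(E)$ of $E$ among $\hat e_{n+1},\dots,\hat e_T$ has variance at most $(n/2+2M)/(T-n)\le\eta^3/64$. By Chebyshev's inequality,
\begin{equation}\label{e:cheb}
\p\bigl(|\hat\pi(E)-\p(\hat e_{T+1}\in E)|\ge\eta/4\bigr)\le\eta/4 .
\end{equation}

\textit{Step 2: coverage.} Let $Q$ be the least element of $\mathbb Z\cup\{\pm\infty\}$ with $\p(\hat e_{T+1}\le Q)\ge1-\alpha+\eta/4$. Then $\p(\hat e_{T+1}<Q)\le1-\alpha+\eta/4$. If $\widehat Q<Q$, the frequency of scores below $Q$ is at least $1-\alpha+\eta/2$. By \eqref{e:cheb},
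\[
\p(\eps_{T+1}\in\hC)\ge\p(\hat e_{T+1}\le Q)-\p(\widehat Q<Q)\ge1-\alpha .
\]

\textit{Step 3: a sufficient budget.} Given $K$, choose an integer $j$ such that $V=2^j$ satisfies
\[
e|K|\le q(x)^pV\le2e|K| .
\]
By Lemma \ref{l:cap}(iii), the corresponding radius $\rho$ obeys
\[
\rho\le2^{-e^x}\frac{(2e)^{1/p}}{q(x)}\,\beta\inr(K)\le2^{-e^x}\,10\sqrt p\,\beta\inr(K)\le\frac{\inr(K)}p .
\]
So $K+\rho B$ lies in a translate of $(1+1/p)K$, and $|K+\rho B|\le e|K|\le q(x)^pV$. Theorem \ref{t:path} applies, and by \eqref{e:par} its bound equals $4\tau n$. By stationarity,
\[
\sum_{l=0}^{n-1}\p\bigl(\eps_t\in K\setminus A_V(\eps_{t-l},\dots,\eps_{t-1})\bigr)
=\sum_{l=0}^{n-1}\p\bigl(\eps_{l+1}\in K\setminus A_V(\eps_1,\dots,\eps_l)\bigr)\le4\tau n .
\]
If $\eps_t\in K\setminus R_{t,j}$, more than $n/2$ of the events on the left occur. This has probability at most $8\tau=\eta/4$. Hence $\p(\hat e_t\le j)\ge P(K)-\eta/4\ge1-\alpha+3\eta/4$.

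\textit{Step 4: volume.} By \eqref{e:cheb} and Step 3, $\widehat Q\le j$ with probability at least $1-\eta/4$. Each $R_{T+1,i}$ is a majority vote among sets of volume at most $2^i/\tau$, so its volume is at most $2^{i+1}/\tau$. When $\widehat Q\le j$,
\[
|\hC|\le\sum_{i\le j}|R_{T+1,i}|\le\frac{4V}\tau\le\frac{256e}\eta\,q(x)^{-p}|K|\le\frac{700}\eta\,q(cT/p)^{-p}|K| .\qedhere
\]
\end{proof}

\subsection{Polynomial time}\label{s:ppoly}

\begin{proof}[Proof of Theorem \ref{t:poly}]
For large $C$ we have $\delta\le1$ and $2e^{-T\eta^2/32}\le\eta/4$.

\textit{Coverage.} Condition on the data and on the retained indices, and draw one more retained index $i$. The $k+1$ draws are exchangeable. By Lemma \ref{l:loo},
\[
\p(\eps_i\notin H_J^\delta)\le\frac{(p+1)(1+1/\delta)}{k+1}\le\frac{4p}{\delta k}=\frac\eta4 .
\]
At least $(1-\alpha+\eta)T$ indices are retained, so $\E P_T(\hC)\ge1-\alpha+3\eta/4$. Lemma \ref{l:unif} with $n=T$ gives $\E P(\hC)\ge\E P_T(\hC)-\eta/2-\eta/4\ge1-\alpha$. This holds whatever the quality of $\hat u$.

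If the residuals do not span $\R^p$, then $|\hC|=0$ and the volume bound is trivial. We assume from now on that they do.

\textit{Convexity.} Put $H(u)=\conv\{0,e^{-u_1}\eps_1,\dots,e^{-u_T}\eps_T\}$ and fix $u^0$. Triangulate the facets of $H(u^0)$ that do not contain the origin, using only their vertices. Each simplex corresponds to a set $\sigma$ of $p$ indices. The cones generated by the families $(\eps_t)_{t\in\sigma}$ have disjoint interiors, and rescaling the generators does not change them. So for every $u$,
\[
|H(u)|\ge\sum_\sigma\frac{|\det(\eps_t:t\in\sigma)|}{p!}\exp\Bigl(-\sum_{t\in\sigma}u_t\Bigr),
\]
with equality at $u=u^0$. The logarithm of the right side is convex. Thus $\log|H(u)|$ is a supremum of convex functions, and $\Phi$ is convex. Since $H(u)\subset e^{\|u-u'\|_\infty}H(u')$ and $\alpha-\eta\ge\eta$, the function $\Phi$ is Lipschitz in the maximum norm with constant $\ell=2p/\eta$.

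\textit{Optimization.} The volume of the hull of rational points can be approximated to relative error $\epsilon$, with failure probability $\epsilon'$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\epsilon')$. This is the theorem of \citet{dfk}, with membership decided by linear programming. By the Lipschitz bound, the factors $e^{-u_t}$ may be rounded to rationals. Hence $\Phi$ can be evaluated to any inverse-polynomial additive accuracy.

Let $\zeta$ be uniform on $[-1,1]^T$, and put $\Phi_h(u)=\E\Phi(u+h\zeta)$. This function is convex and differentiable, and $|\Phi_h-\Phi|\le\ell h$. Its $t$-th partial derivative is the expectation of
\[
\frac{\Phi(u+h\zeta^{t,+})-\Phi(u+h\zeta^{t,-})}{2h}\in[-\ell,\ell],
\]
where $\zeta^{t,\pm}$ is $\zeta$ with its $t$-th coordinate replaced by $\pm1$. Evaluate both terms to accuracy $\epsilon h$, each with failure probability $\epsilon/\ell$, and clip the quotient to $[-\ell,\ell]$. The resulting gradient estimate has norm at most $\ell\sqrt T$, and bias at most $5\epsilon$ in each coordinate.

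Run $N$ steps of projected stochastic gradient descent on $[0,L]^T$ with step size $L/(\ell\sqrt N)$, and let $\hat u$ be the average iterate. The standard bound for this method is the diameter times the gradient bound, divided by $\sqrt N$ \citep{nemirovski}. The bias adds at most $5\epsilon TL$. Therefore
\[
\E\Phi(\hat u)-\min_{[0,L]^T}\Phi\le\frac{TL\ell}{\sqrt N}+5\epsilon TL+2\ell h .
\]
Polynomially large $N$, $1/\epsilon$ and $1/h$ make this at most $\eta$. By Markov's inequality, $\Phi(\hat u)\le\min\Phi+1$ with probability at least $1-\eta$.

\textit{Volume.} Work on this event. Let $v$ be the largest retained coordinate of $\hat u$. More than $(\alpha-\eta)T$ coordinates are at least $v$, so $v\le\sum_t\hat u_t/((\alpha-\eta)T)$. All retained points lie in $e^vH(\hat u)$. Hence
\[
\log|H_J|\le\log|H(\hat u)|+pv\le\Phi(\hat u)\le\min_{[0,L]^T}\Phi+1 .
\]
For $K$ as in the theorem, the choice $u_t=\log_+\|\eps_t\|_K$ lies in $[0,L]^T$ and gives $H(u)\subset K$. So $\min\Phi\le\log|K|+p\Delta(K)$. By Lemma \ref{l:iso}, $|\hC|\le\psi^{-1}(\delta)^{-p}|H_J|$, which is also true when $|H_J|=0$. This proves the volume bound.

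Finally, $1/\delta$ is within a constant factor of $T/p$. The last assertion follows from Lemma \ref{l:cap}(v) and Corollary \ref{c:law}.
\end{proof}

\end{document}
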